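\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\icx}{\mathrm{icx}}
\newcommand{\icv}{\mathrm{icv}}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\title[Shape Transitions for Stochastic Orders]{Shape Transitions for Stochastic Orders in the Laguerre Unitary Ensemble: Three Soft-Edge Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mu_{N,\lambda}$ be the mean spectral distribution of
$N^{-1}W_{N,N+\lambda}$, where $W_{N,N+\lambda}$ is a Laguerre unitary matrix
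of size $N$ and real shape $\lambda\ge0$. Each moment of positive real order
is known to decrease from $N$ to $N+1$ once $\lambda$ exceeds a constant
multiple of $1/N$. We ask how much shape is needed for the distribution itself
to decrease. For the usual stochastic order, the increasing convex order and
the increasing concave order, and for all sufficiently large $N$, we prove that
$\mu_{N+1,\lambda}$ is dominated by $\mu_{N,\lambda}$ exactly when $\lambda$ is
at least a critical value. The three critical values are asymptotic to
\[
 \tau_{\st}N^{1/3},\qquad \tau_{\icx}N^{-1/3},\qquad \tau_{\icv}N^{-2/3},
\]
with constants given explicitly by the Airy function. Thus, at every fixed
positive shape and in all large dimensions, the last two comparisons hold and
the first fails. The proof rests on an exact formula that expresses the
difference of the two distribution functions through a single Laguerre
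function.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model and the question}
Fix a real shape $\lambda\ge0$, and let $W_{N,N+\lambda}$ be an $N\times N$
matrix from the Laguerre unitary ensemble (LUE). The joint density of its
eigenvalues is a multiple of
\[
 \prod_{i=1}^Nx_i^\lambda\e^{-x_i}\prod_{i<j}(x_j-x_i)^2,\qquad x_i>0.
\]
Integer shapes are realized by $XX^*$ with $X$ a standard complex Gaussian
$N\times(N+\lambda)$ matrix \cite[Chapter~3]{Forrester}. Define the mean
spectral distribution and the dimension decrement of a test function $g$ by
\[
 \int g\dd\mu_{N,\lambda}:=\frac1N\E\operatorname{Tr}g(W_{N,N+\lambda}/N),
 \qquad
 \Gamma_{N,\lambda}(g):=\int g\dd\mu_{N,\lambda}-\int g\dd\mu_{N+1,\lambda}.
\]

Hutn\'ik \cite{Hutnik} determined the sign of the decrement for the powers
$g(x)=x^s$, $s>0$. It is nonnegative for every shape unless $1<s<2$. In that
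range it changes sign once, at
\begin{equation}\label{eq:Hutnik}
 \lambda\sim\frac{s(s-1)(2-s)}{6(2s-1)}\,\frac1N .
\end{equation}
A very small shape therefore makes any given moment decrease. Does the spectrum
then move to the left as a whole? If not, how much shape does that take?

We consider the three standard meanings of moving to the left \cite{SS}. Write
$\mu_{N+1,\lambda}\le_{\st}\mu_{N,\lambda}$ if $\Gamma_{N,\lambda}(g)\ge0$ for
every nondecreasing integrable $g$. The relations $\le_{\icx}$ and $\le_{\icv}$
are defined in the same way, with $g$ also required to be convex or concave,
respectively.

\subsection{Earlier work}
Dimension monotonicity of the half moment was conjectured by Bandeira, Kennedy
and Singer \cite{BKS}. General powers are treated in \cite{Hutnik} and by
Baslingker and Dan \cite{BD}, and the square half moment is analysed in detail
by Abreu and Patil \cite{AP}. These papers use the moment recurrence of
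\cite{CMOS}. Inequalities for powers do not imply any of the three orders.

For the distribution itself, G\"otze and Tikhomirov \cite{GT} obtained the rate
$O(N^{-1})$ in the Marchenko--Pastur law. Expansions of the density in the bulk
and at the edges are given in \cite{GFF,FRS}. Our question concerns the sign, at
every point of the half-line, of a difference of distribution functions that is
only of order $N^{-2}$ at the decisive points. The shape must also be allowed to
grow with $N$. To our knowledge the resulting thresholds have not been studied.

\subsection{Three soft-edge scales}
Let $\zeta_1=-2.338\ldots$ be the largest zero of $\Ai$, and put
\begin{equation}\label{eq:constants}
\begin{gathered}
 \tau_{\st}:=\frac{2^{1/3}}3\max_{\zeta\in\mathbb R}
 \frac{\Ai(\zeta)\Ai'(\zeta)}{\Ai'(\zeta)^2-\zeta\Ai(\zeta)^2},\\
 \tau_{\icx}:=\frac{3}{5\cdot2^{1/3}|\zeta_1|},\qquad
 \tau_{\icv}:=\frac{2^{1/3}}3\max_{\zeta\in\mathbb R}\Ai(\zeta)^2 .
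\end{gathered}
\end{equation}
These constants are approximately $0.16$, $0.20$ and $0.12$.
Theorem~\ref{thm:main} states that, for all sufficiently large $N$ and each
$\bullet\in\{\st,\icx,\icv\}$, there is a number $\lambda_N^\bullet$ such that
\[
 \mu_{N+1,\lambda}\le_\bullet\mu_{N,\lambda}
 \quad\Longleftrightarrow\quad\lambda\ge\lambda_N^\bullet ,
\]
and that
\[
 \lambda_N^{\st}\sim\tau_{\st}N^{1/3},\qquad
 \lambda_N^{\icx}\sim\tau_{\icx}N^{-1/3},\qquad
 \lambda_N^{\icv}\sim\tau_{\icv}N^{-2/3}.
\]
The equivalence covers every $\lambda\in[0,\infty)$, including shapes much larger
than $N$. We do not give an explicit lower bound for the admissible $N$.

All three scales exceed the scale in \eqref{eq:Hutnik}. In particular, the
increasing concave order has a transition although no concave power has one. In
each case the deciding test function has a jump or a corner within
$O(N^{-2/3})$ of the upper edge of the spectrum.

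\subsection{Fixed shape}
For fixed $\lambda>0$ it follows that the laws eventually decrease in both the
increasing convex and the increasing concave order, while the usual stochastic
order eventually fails at every step. Inside the bulk, ordering the
distribution functions needs only a bounded shape. Near $y=4\cos^2\theta$,
$0<\theta<\pi/2$, the threshold is
\begin{equation}\label{eq:Lambda}
 \Lambda(\theta):=\frac{\sin(2\theta-\sin2\theta)}{8\theta\sin^3\theta\cos\theta}
\end{equation}
(Proposition~\ref{prop:bulk}). It tends to $1/\pi$ as $y\to0$ and diverges as
$y\to4$.

\subsection{Proof strategy and organization}
From \cite{Hutnik} we take the idea of separating a nonnegative shape source
from a source that is present at $\lambda=0$. There the separation comes from
iterating the moment recurrence. Here it comes from the Laguerre differential
equation, and it holds pointwise for distribution functions.

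Section~\ref{sec:exact} proves this formula. Section~\ref{sec:uniform} gives the
estimates for Laguerre functions that we need, uniformly in the shape.
Section~\ref{sec:reduction} reduces each order to an inequality in a window at
the soft edge. Section~\ref{sec:transition} analyses that window and proves the
main theorem. Section~\ref{sec:fixed} treats fixed shapes.

\section{The two-source formula for tails}\label{sec:exact}

\subsection{Tail criteria and Laguerre identities}
Put
\[
 D(y):=N(N+1)\bigl[\mu_{N,\lambda}(y,\infty)-\mu_{N+1,\lambda}(y,\infty)\bigr],
 \qquad \Pi(y):=\int_y^\infty D(v)\dd v .
\]
The mean of $\mu_{N,\lambda}$ is $1+\lambda/N$, so $\Pi(0)=\lambda$. By the usual
criteria \cite[Sections~1.A and~4.A]{SS}, the relation
$\mu_{N+1,\lambda}\le_\bullet\mu_{N,\lambda}$ is equivalent to the following
inequality for all $y>0$:
\begin{equation}\label{eq:criteria}
 D(y)\ge0\quad(\st),\qquad \Pi(y)\ge0\quad(\icx),\qquad
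 \Pi(y)\le\lambda\quad(\icv).
\end{equation}

Let
\[
 \phi_k(x):=(-1)^k\Bigl(\frac{k!}{\Gamma(k+\lambda+1)}\Bigr)^{1/2}
 x^{\lambda/2}\e^{-x/2}L_k^{(\lambda)}(x),\qquad
 \rho_N:=\sum_{k=0}^{N-1}\phi_k^2 .
\]
Then $\mu_{N,\lambda}$ has density $\rho_N(Ny)$ \cite[Chapter~5]{Forrester}. A dot
will denote the operator $x\,\mathrm d/\mathrm dx$. With
$\alpha_k=\sqrt{k(k+\lambda)}$, the classical Laguerre relations
\cite[Section~5.1]{Szego} read
\begin{gather*}
 \ddot\phi_k+P_k\phi_k=0,\qquad
 P_k(x):=\Bigl(k+\frac{\lambda+1}2\Bigr)x-\frac{x^2+\lambda^2}4,\\
 \alpha_k\phi_{k-1}=\Bigl(\frac{x-\lambda}2-k\Bigr)\phi_k+\dot\phi_k,\qquad
 \alpha_{k+1}\phi_{k+1}=\Bigl(\frac{x-\lambda}2-k-1\Bigr)\phi_k-\dot\phi_k .
\end{gather*}
Hence $(x\phi_k^2)'=\alpha_k\phi_{k-1}\phi_k-\alpha_{k+1}\phi_k\phi_{k+1}$.
Summation gives the known identity (see \cite{HT,GT})
\begin{equation}\label{eq:HT}
 (x\rho_N)'=-\alpha_N\phi_{N-1}\phi_N .
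\end{equation}
The zeros of $P_k$ are
$x_\pm(k)=\bigl(\sqrt{k+1/2+\lambda}\pm\sqrt{k+1/2}\bigr)^2$. The product
$\phi_k\dot\phi_k$ vanishes at $0$ and $\infty$ and increases strictly where
$P_k<0$. Therefore
\begin{equation}\label{eq:outside}
 \phi_k\dot\phi_k>0\ \text{ on }(0,x_-(k)],\qquad
 \phi_k>0>\dot\phi_k\ \text{ on }[x_+(k),\infty).
\end{equation}

From now on $\phi=\phi_N$, $P=P_N$, $w=\phi^2$, and
\[
 n:=N+\tfrac12,\qquad \kappa:=n+\tfrac\lambda2,\qquad
 a:=\sqrt{n(n+\lambda)},\qquad x_\pm:=x_\pm(N)=2\kappa\pm2a .
\]
Thus $P=(x_+-x)(x-x_-)/4$. The energy $E:=\dot\phi^2+P\phi^2$ and the average
density $\bar\rho:=(\rho_N+\rho_{N+1})/2$ satisfy
\begin{equation}\label{eq:energy}
 E'=\Bigl(\kappa-\frac x2\Bigr)w,\qquad E=2Pw+\frac12\ddot w,\qquad
 E=x\bar\rho .
\end{equation}
The first two identities follow from the differential equation. In the third,
both sides vanish at infinity and have the same derivative by \eqref{eq:HT}.

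\subsection{The decomposition}
Define
\begin{gather*}
 S(x):=\frac\lambda2\int_x^\infty\Bigl(1-\frac\lambda u\Bigr)w(u)\dd u,\qquad
 S_1(x):=\int_x^\infty S(u)\dd u,\\
 V(x):=\int_x^\infty w(u)\dd u,\qquad V_1(x):=\int_x^\infty uw(u)\dd u .
\end{gather*}
We interpolate between the two dimensions by a variable $t\in[N,N+1]$, and set
\[
 \omega(t):=\tfrac12(t-N)(N+1-t),\qquad
 \langle F\rangle:=N(N+1)\int_N^{N+1}F\,\frac{\mathrm dt}{t^2}.
\]
Then $\langle1\rangle=1$, $0\le\omega\le1/8$ and $\int_N^{N+1}\omega=1/12$. Inside
the brackets, functions of $x$ are evaluated at $x=ty$.

\begin{proposition}[Two sources for the tails]\label{prop:exact}
For all $N\ge1$, $\lambda\ge0$ and $y>0$,
\begin{align}
 D(y)&=\langle S\rangle
 +\Bigl\langle-\frac12\dot w+y\omega\,(\dot w-w)\Bigr\rangle,\label{eq:D}\\
 \Pi(y)&=\Bigl\langle\frac{S_1}t\Bigr\rangle
 +\Bigl\langle y\Bigl(\frac12-y\omega\Bigr)w+\frac V{2t}
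 -\frac{3\omega V_1}{t^2}\Bigr\rangle.\label{eq:Pi}
\end{align}
The function $S$ vanishes at $0$ and $\infty$, is nondecreasing on
$(0,\lambda]$, and is nonincreasing on $[\lambda,\infty)$. In particular
$S\ge0$. Moreover $S_1(0)=\lambda n$.
\end{proposition}

In each formula the first term is the \emph{shape source}, and the second is the
\emph{oscillatory source}.

\begin{proof}
\smallskip\noindent\emph{The shape source.}
By \eqref{eq:energy},
\begin{equation}\label{eq:key}
 -x\bar\rho\,'=\frac Ex-E'
 =\Bigl(\kappa-\frac{\lambda^2}{2x}\Bigr)w+\frac12(\dot w)'
 =-\Bigl(nV+S-\frac12\dot w\Bigr)'.
\end{equation}
The integral of the left side over $(0,\infty)$ is $n$, so $S(0+)=0$. The sign
of $S'$ is that of $\lambda-x$ when $\lambda>0$. Since $V_1(0)=2\kappa$, we also
get $S_1(0)=\frac\lambda2\int_0^\infty(u-\lambda)w\dd u=\lambda n$.

\smallskip\noindent\emph{The two formulas.}
The difference of the densities is
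\begin{align*}
 \delta(y)&:=\rho_N(Ny)-\rho_{N+1}((N+1)y)\\
 &\phantom{:}=\int_N^{N+1}(-x\bar\rho\,')(ty)\frac{\mathrm dt}t
 -\frac{w(Ny)+w((N+1)y)}2 .
\end{align*}
Integrating in $y$ and using \eqref{eq:key}, we obtain
\[
 \frac{D(y)}{N(N+1)}
 =\int_N^{N+1}\Bigl(nV+S-\frac12\dot w\Bigr)(ty)\frac{\mathrm dt}{t^2}
 -\frac{V(Ny)}{2N}-\frac{V((N+1)y)}{2(N+1)} .
\]
Integrate the term containing $V$ by parts, taking $1-n/t$ as a primitive of
$n/t^2$. The boundary terms cancel the last two terms. Because $\omega'=n-t$,
what remains is
\[
 \int_N^{N+1}(t-n)\frac{yw(ty)}t\dd t
 =\int_N^{N+1}y\omega(t)\,(\dot w-w)(ty)\frac{\mathrm dt}{t^2}.
\]
This proves \eqref{eq:D}. One more integration in $y$ gives \eqref{eq:Pi}, since
\[
 \int_x^\infty\dot w\dd u=-xw-V,\qquad
 \int_x^\infty u(\dot w-w)\dd u=-x^2w-3V_1 .\qedhere
\]
\end{proof}

We record one more consequence. Let $T_k(x)=\int_x^\infty\rho_k$. Integration of
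\eqref{eq:key} over $(x,\infty)$ gives
\begin{equation}\label{eq:same-point}
 (N+1)T_N-NT_{N+1}=T_N-NV=S-E-\tfrac12\dot w .
\end{equation}

\subsection{Beyond the turning points}
Outside the oscillatory region no asymptotics are needed.

\begin{lemma}[Exterior comparison]\label{lem:exterior}
Let $N\ge1$, $\lambda\ge0$, $y_-:=x_-/(N+1)$ and $y_+:=x_+/N$. Then $D\ge0$ on
$(0,y_-]$. If $D(y_+)\ge0$, then $D\ge0$ on $[y_+,\infty)$. The last implication
also holds for $\Pi$.
\end{lemma}

\begin{proof}
\smallskip\noindent\emph{The left side.}
The point $x_-(k)$ is nonincreasing in $k$. By \eqref{eq:outside}, $\rho_N$
increases on $(0,x_-]$. Since $\rho_{N+1}\ge\rho_N$, we have $\delta\le0$ on
$(0,y_-]$, and there $D(y)=-N(N+1)\int_0^y\delta\ge0$.

\smallskip\noindent\emph{The right side.}
Let $y\ge y_+$ and $k\in\{N-1,N\}$, and put $u(y)=\phi_k(Ny)$ and
$v(y)=\phi_{k+1}((N+1)y)$. Both are positive, because $x_+(j)$ increases and
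$x_+(j)/j$ decreases with $j$. From $x_+\ge4n+\lambda$ we get
$ny>4n+\lambda+1$, and hence
\[
 P_k(Ny)-P_{k+1}((N+1)y)\ge\frac y2\,(ny-4n-\lambda-1)>0 .
\]
So the Wronskian $y(uv'-vu')$ increases to its limit $0$, and $v/u$ decreases.
By \eqref{eq:HT},
\[
 -(y\delta)'=\alpha_N(\phi_{N-1}\phi_N)(Ny)
 -\alpha_{N+1}(\phi_N\phi_{N+1})((N+1)y),
\]
and the ratio of the second product to the first decreases. Thus
$g=-(y\delta)'$ has the following property on $[y_+,\infty)$: once it is
nonnegative, it stays nonnegative.

This property passes from $g$ to $G(y)=\int_y^\infty g$. Indeed, suppose that
$G(y_1)\ge0$ and $y_2>y_1$. If $g(y_2)\ge0$, then $G(y_2)\ge0$. Otherwise $g<0$
on $[y_1,y_2]$, and $G(y_2)\ge G(y_1)$. The property therefore holds in turn for
$y\delta$, $\delta$, $D$ and $\Pi$.
\end{proof}

\section{Estimates uniform in the shape}\label{sec:uniform}

In the rest of the paper $N\to\infty$ and $\lambda$ may depend on $N$. Limits are
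proved along arbitrary sequences $(N,\lambda)$, so they are uniform in the stated
ranges of $\lambda$. The letters $c,C$ denote positive constants.

The estimates in this section are of classical type; see \cite{Szego,Olver} for
the Sonin and Liouville--Green methods, \cite{Ledoux} for the arcsine law, and
\cite{Johnstone} for Airy asymptotics with growing shape. We include proofs
because we need all shapes at once.

\subsection{The envelope}
On $(x_-,x_+)$ put
\[
 H:=\frac E{\sqrt P},\qquad b:=\frac{\dot P}{4P^{3/2}} .
\]
The definition of $E$ gives $|\dot w|\le H$ and $w\le H/\sqrt P$.

\begin{lemma}[Arcsine law and envelope]\label{lem:envelope}
Under the probability measure $w(x)\dd x$, the variable $(x-2\kappa)/a$
converges, with all moments, to the arcsine law on $[-2,2]$. The function $b$ is
nonincreasing, and uniformly on the interval $\{|b|\le1/2\}$,
\begin{equation}\label{eq:envelope}
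 |\log(\pi H)|\le4|b|+o(1).
\end{equation}
In particular, $1/25\le H\le3$ on this interval for large $N$.
\end{lemma}

\begin{proof}
In the basis $(\phi_k)$, multiplication by $x$ is tridiagonal, with diagonal
entries $2k+\lambda+1$ and off-diagonal entries $\alpha_k$. For bounded $k-N$
these are $2\kappa+o(a)$ and $a(1+o(1))$. The moments therefore converge to those
of the arcsine law. As $P(2\kappa)=a^2$, it follows that
\[
 H(2\kappa)=\frac1{2a}\int_{2\kappa}^\infty(u-2\kappa)w\dd u
 \longrightarrow\frac1\pi .
\]

Both factors of $P$ are log-concave functions of $\log x$. Hence $P^{-1/2}$ is
convex in $\log x$, which says that $b$ is nonincreasing. Also $b(2\kappa)=0$.
By \eqref{eq:energy}, $\dot H=-b\ddot w$. So $\widetilde H:=H+b\dot w$ satisfies
$\mathrm d\widetilde H=\dot w\dd b$. Where $|b|\le1/2$, the bound
$|\dot w|\le H$ gives
\[
 |\log(\widetilde H/H)|\le2|b|,\qquad
 |\mathrm d\log\widetilde H|\le2|\mathrm db| .
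\]
Integration from $2\kappa$ proves \eqref{eq:envelope}.
\end{proof}

If $\lambda=o(N)$, then $V(2N)\to1/2$. The monotonicity of $S$ now gives, for
large $N$,
\begin{equation}\label{eq:S-bulk}
 S\ge\lambda/5\quad\text{on }[\lambda,2N].
\end{equation}

\subsection{The edges}
Let $\ell_\pm:=(ax_\pm)^{1/3}$, and write $\ell=\ell_+$. Define
\[
 f(\zeta):=\sqrt{\ell}\,\phi\bigl(x_+\e^{\zeta/\ell}\bigr),\qquad
 f_-(\zeta):=(-1)^N\sqrt{\ell_-}\,\phi\bigl(x_-\e^{-\zeta/\ell_-}\bigr),
\]
the latter for $\lambda>0$. We shall use the positive functions
\[
 A(\zeta):=\int_\zeta^\infty\Ai^2=(\Ai')^2-\zeta\Ai^2,\qquad
 B(\zeta):=\int_\zeta^\infty A=-\frac23\zeta A-\frac13\Ai\Ai' .
\]
As $\zeta\to-\infty$, the product $\Ai\Ai'$ stays bounded and
$A\sim|\zeta|^{1/2}/\pi$.

\begin{lemma}[Airy limits]\label{lem:airy}
We have $f\to\Ai$ in $C^1$ on compact sets, and
\begin{equation}\label{eq:decay}
 0<f(\xi)\le f(\zeta)\,\e^{1+\zeta-\xi},\qquad \xi\ge\zeta\ge0 .
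\end{equation}
If $\lambda\to\infty$, then also $f_-\to\Ai$ in $C^1$ on compact sets.
\end{lemma}

\begin{proof}
The function $f$ solves $f''=qf$, where
\begin{equation}\label{eq:q}
 q(\zeta)=-\frac P{\ell^2}=\ell\bigl(\e^{\zeta/\ell}-1\bigr)
 \Bigl(1+\frac{x_+}{4a}\bigl(\e^{\zeta/\ell}-1\bigr)\Bigr).
\end{equation}
Here $\ell\to\infty$ and $x_+/(a\ell)=(x_+/a^2)^{2/3}\le(4/n)^{2/3}$. Thus
$q\to\zeta$ and $q'\to1$ locally uniformly. For $\zeta<0$,
\[
 H=\frac{(f')^2-qf^2}{\sqrt{-q}},\qquad
 |b|\longrightarrow\frac1{4|\zeta|^{3/2}} .
\]
By Lemma~\ref{lem:envelope}, $f(-1)$ and $f'(-1)$ are bounded. Every subsequence
therefore has a further subsequence converging to a solution of the Airy
equation. By \eqref{eq:outside} the limit is nonnegative and nonincreasing on
$[0,\infty)$, so it equals $m\Ai$ with $m\ge0$. Letting $\zeta\to-\infty$ in the
limit of \eqref{eq:envelope} gives $m=1$.

The same argument applies to $f_-$. In \eqref{eq:q} one replaces $\ell$, $x_+$
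and $\e^{\zeta/\ell}-1$ by $\ell_-$, $x_-$ and $1-\e^{-\zeta/\ell_-}$, and one
uses $\ell_-^3=a\lambda^2/x_+\ge\lambda^2/(4\sqrt{1+\lambda})\to\infty$.

Finally, $q\ge1$ on $[1,\infty)$. There $(f')^2-f^2$ decreases to zero, so
$f'\le-f$. Since $f$ decreases on $[0,1]$, this proves \eqref{eq:decay}.
\end{proof}

We draw two sets of consequences. At $x=x_+\e^{\zeta/\ell}$, and with
$u=x_+\e^{\xi/\ell}$,
\begin{equation}\label{eq:edge-integrals}
\begin{gathered}
 w=f^2/\ell,\qquad \dot w=2ff',\\
 (V,V_1,S,S_1)=\frac1{\ell^2}\int_\zeta^\infty
 \Bigl(u,\ u^2,\ \frac\lambda2(u-\lambda),\
 \frac\lambda2(u-\lambda)(u-x)\Bigr)f(\xi)^2\dd\xi .
\end{gathered}
\end{equation}
If $\lambda=o(N)$, then $x_+\sim4N$ and $\ell\sim(2N)^{2/3}$. Dominated
convergence gives, locally uniformly in $\zeta$,
\begin{equation}\label{eq:edge-sources}
 V\sim\frac\ell nA,\quad V_1\sim4\ell A,\quad
 S=\frac{\lambda\ell}{2n}\bigl(A+o(1)\bigr),\quad
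 S_1=2\lambda\bigl(B+o(1)\bigr).
\end{equation}

Next suppose that $\lambda\to\infty$, and let
$J:=[x_-\e^{-1/\ell_-},x_+\e^{1/\ell}]$. For large $N$,
\begin{equation}\label{eq:J}
 |\dot w|\le3,\quad w\le4/\ell_-,\quad E\ge c\ell_-\quad\text{on }J,
 \qquad S(\min J)\ge c\ell_- .
\end{equation}
For $|\zeta|\le1$ at either edge, the first two bounds follow from
Lemma~\ref{lem:airy}. Between these two zones, $|b|\le1/2$ by monotonicity and
$P\ge(1-o(1))\ell_-^2$ by concavity, so Lemma~\ref{lem:envelope} applies. The
function $E$ is unimodal, and at the endpoints of $J$ it is asymptotic to
$\ell_\pm A(1)$. For the last bound, use $S(0+)=0$ and
$\frac\lambda2(\lambda-x_-)=(a+n)x_-\ge\ell_-^3$ to get
$S(\min J)\ge\ell_-\int_1^\infty f_-^2$.

\section{Reduction to the soft edge}\label{sec:reduction}

\subsection{Large shapes}
Suppose that $\lambda\to\infty$ and $\lambda=O(N)$. Then $\ell_\pm=O(N^{2/3})$, so
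$ty\in J$ whenever $y\in[y_-,y_+]$. By \eqref{eq:D} and \eqref{eq:J},
\begin{equation}\label{eq:D-lower}
 D(y)\ge\langle S\rangle-\frac{3+y_+}2,\qquad y_-\le y\le y_+ .
\end{equation}

\begin{proposition}[Large shapes]\label{prop:large}
There is $T<\infty$ such that $\mu_{N+1,\lambda}\le_{\st}\mu_{N,\lambda}$ for all
large $N$ and all $\lambda\ge TN^{1/3}$.
\end{proposition}

\begin{proof}
Otherwise the order fails along a sequence with $N\to\infty$ and
$\lambda/N^{1/3}\to\infty$. We may assume that $\lambda/N$ is bounded or tends to
infinity. By Lemma~\ref{lem:exterior}, a contradiction follows once we show that
$D\ge0$ on $[y_-,y_+]$.

\smallskip\noindent\emph{Bounded aspect ratio.}
If $\lambda=O(N)$, then $y_+$ is bounded. Since $x_+-\lambda\ge4n$,
\eqref{eq:edge-integrals} gives $S(\max J)\ge c\lambda N^{-1/3}$. So $S$ tends to
infinity at both endpoints of $J$, and by unimodality it does so uniformly on
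$J$. Now apply \eqref{eq:D-lower}.

\smallskip\noindent\emph{Unbounded aspect ratio.}
If $\lambda/N\to\infty$, then $a/n\to\infty$ and $\ell_\pm\sim an^{-1/3}$. By
\eqref{eq:J}, $nE/a\to\infty$ uniformly on $J$. We claim that
\[
 F:=S-(1-2n/a)E>0\quad\text{on }(0,x_+].
\]
The function $F$ vanishes at $0$ and $\infty$. Its derivative is $w/x$ times a
quadratic with positive leading and constant coefficients. So $F$ increases,
then decreases, and then increases to zero. It is therefore enough to check the
point $x_+$. There $E\ge aV$ by \eqref{eq:energy}, and \eqref{eq:same-point} gives
\[
 F\ge\frac{2n}aE-NV-\frac32\ge\frac naE-\frac32>0 .
\]

Let $y\in[y_-,y_+]$, $h=8/a$ and $u=\max(Ny,x_-\e^{-h})$. Then $u\le x_+$, and for
large $N$ the interval $[u,u\e^h]$ lies in both $J$ and $[Ny,(N+1)y]$. On $J$ we
have $|\dot P|\le2\ell^3$, so $|\dot E|=|\dot P|w\le C\ell E$. As $h\ell\to0$, it
follows that $E\ge E(u)/2$ on $[u,u\e^h]$. Using \eqref{eq:same-point} and
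$\rho_{N+1}\ge E/x$, we conclude that
\begin{align*}
 D(y)&\ge(N+1)T_N(u)-NT_{N+1}(u)+N\int_u^{u\e^h}\rho_{N+1}\\
 &\ge-\frac{2n}aE(u)-\frac32+\frac{4N}aE(u)>0 .\qedhere
\end{align*}
\end{proof}

\subsection{The hard edge}
For the increasing concave order the relevant shapes tend to zero, and the two
sources cancel to leading order at the origin. This region needs its own
argument.

\begin{lemma}[The concave criterion near the origin]\label{lem:hard}
If $N\lambda\to\infty$ and $\lambda=O(N^{1/3})$, then $\Pi\le\lambda$ on $[0,1]$
for large $N$.
\end{lemma}

\begin{proof}
For fixed $t\in[N,N+1]$, put
\[
 I(x):=S-\frac12\dot w+\frac\omega t\,x(\dot w-w).
\]
By \eqref{eq:D}, $\lambda-\Pi(y)=\langle t^{-1}\int_0^{ty}I\rangle$. It suffices to
prove $\int_0^xI\ge0$ for $x\le N+1$.

\smallskip\noindent\emph{Up to the first maximum.}
Let $x_*$ be the first positive zero of $\dot\phi$, and let $w_*=w(x_*)$. The
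zeros $z_j$ of $L_N^{(\lambda)}$ exceed $x_*$ and satisfy
$\sum z_j^{-1}=N/(\lambda+1)$. Hence, on $(0,x_*]$,
\[
 0\le\frac{\dot w}w=\lambda-x-\sum_j\frac{2x}{z_j-x}
 \le\lambda-\frac{2\kappa x}{\lambda+1}.
\]
It follows that $x_*\le\lambda(\lambda+1)/(2\kappa)=o(\min(1,\lambda))$, and that
$w/x^\lambda$ decreases on $(0,x_*]$. On this interval, therefore,
\begin{equation}\label{eq:S-small}
 S(x)=\frac\lambda2\int_0^x\Bigl(\frac\lambda u-1\Bigr)w\dd u
 \ge\frac\lambda2\Bigl(1-\frac x{\lambda+1}\Bigr)w(x).
\end{equation}
Combining the last two displays, we get
\[
 I(x)\ge\Bigl(\frac n{\lambda+1}-\frac1{8N}\Bigr)xw\ge0,\qquad 0<x\le x_* .
\]

\smallskip\noindent\emph{Bounds after the first maximum.}
By \eqref{eq:outside}, $x_*>x_-$. Sonin's function $E/P=w+\dot\phi^2/P$ has
derivative $-P'\dot\phi^2/P^2$, so $w\le w_*$ on $(0,2\kappa]$. The identity
$S(0+)=0$ reads $\lambda\int_0^\infty w\dd u/u=1$. Restricting this integral to
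$(0,x_*]$ shows that $w_*\le1$. On $[1,N+1]$ we have $P\ge Nx/2$ and $b\to0$, so
$w\le3/\sqrt P$. Altogether,
\[
 xw(x)\le5,\qquad 0<x\le N+1 .
\]

At $x_0=(4+\lambda^2)/\kappa$ we have $P\ge\frac34(4+\lambda^2)$ and
$0\le b\le1/2$. Lemma~\ref{lem:envelope} and \eqref{eq:energy} give
\[
 c\sqrt{4+\lambda^2}\le E(x_0)\le\kappa x_0w_*,
\]
so $w_*\ge c/(1+\lambda)$. By \eqref{eq:S-small}, \eqref{eq:S-bulk} and
unimodality,
\[
 S\ge\frac{c\lambda}{1+\lambda}\quad\text{on }[x_*,N+1].
\]

\smallskip\noindent\emph{Integrating the oscillation.}
The function $Y:=\dot\phi^2-\lambda^2w/4$ satisfies $Y'=-(\kappa-x/4)\dot w$.
Thus
\[
 I=S+\frac{Y'}{2\kappa}+\eta x^2w'-\frac\omega t\,xw,\qquad
 \eta:=\frac\omega t-\frac1{8\kappa},\quad|\eta|\le\frac1{8N}.
\]
Also $Y(x)-Y(x_*)\ge\lambda^2(w_*-w(x))/4$. For $x_*\le x\le N+1$, integration by
parts now gives
\begin{align*}
 \int_{x_*}^xI\ge{}&\int_{x_*}^xS
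 +\Bigl(\frac{\lambda^2}{8\kappa}-\eta x_*^2\Bigr)\bigl(w_*-w(x)\bigr)\\
 &-\frac{(x^2-x_*^2)w(x)}{8N}-\frac3{8N}\int_{x_*}^xuw\dd u .
\end{align*}
The second term is nonnegative because $x_*=o(\lambda)$. The other terms sum to
at least $(x-x_*)\bigl(c\lambda/(1+\lambda)-4/N\bigr)$, which is nonnegative for
large $N$.
\end{proof}

\subsection{Localization}
Set
\[
 \gamma_{\st}=\tfrac13,\qquad\gamma_{\icx}=-\tfrac13,\qquad
 \gamma_{\icv}=-\tfrac23,\qquad y(\zeta):=\frac{x_+}n\,\e^{\zeta/\ell}.
\]

\begin{proposition}[Only the soft edge matters]\label{prop:local}
Fix $\varepsilon,T>0$ and $\bullet\in\{\st,\icx,\icv\}$. For every sufficiently
large $K$, the following holds for all large $N$ and all
$\lambda\in[\varepsilon N^{\gamma_\bullet},TN^{1/3}]$. If the corresponding
inequality in \eqref{eq:criteria} holds at $y(\zeta)$ for all $|\zeta|\le K$,
then it holds for all $y>0$.
\end{proposition}

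\begin{proof}
Constants in this proof do not depend on $K$. Put
$x_K=x_+\e^{(1-K)/\ell}$, so that $ty\le x_K$ when $y\le y(-K)$.
Lemma~\ref{lem:envelope} and the concavity of $P$ give
\begin{equation}\label{eq:wK}
 w\le\frac C{\ell\sqrt K}\quad\text{on }[N,x_K].
\end{equation}
The point $y_+$ corresponds to $\zeta=o(1)$. For $\st$ and $\icx$,
Lemma~\ref{lem:exterior} therefore covers $y\ge y(K)$.

\smallskip\noindent\emph{The usual order.}
By \eqref{eq:edge-sources}, $S(x_K)\ge\varepsilon A(1-K)/2>4$ for large $K$. With
\eqref{eq:J} and unimodality, this gives $S>4$ on $[\min J,x_K]$. As $y_+\to4$,
\eqref{eq:D-lower} shows that $D>0$ on $[y_-,y(-K)]$. Lemma~\ref{lem:exterior}
covers $y\le y_-$.

\smallskip\noindent\emph{The increasing convex order.}
We have $x_+\le4n\e^{\lambda/(2n)}$ and $\lambda\ell/(2n)\le T$. So $y(-K)\le4$ if
$K\ge T$. For $y\le4$ the coefficient of $w$ in \eqref{eq:Pi} is nonnegative. It
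is therefore enough to prove
\begin{equation}\label{eq:S1V1}
 S_1\ge V_1/N\quad\text{on }(0,x_K].
\end{equation}
At $x_K$ the ratio $NS_1/V_1$ is at least $c\varepsilon B(1-K)/A(1-K)$, by
\eqref{eq:edge-sources}. This exceeds $1$ for large $K$. On $[N,x_K]$, again for
large $K$,
\[
 S\ge S(x_K)\ge\frac{c\varepsilon\sqrt K}\ell\ge\frac{xw}N
\]
by \eqref{eq:wK}. Integration extends \eqref{eq:S1V1} to $[N,x_K]$. For $x\le N$,
\eqref{eq:S-bulk} gives $S_1\ge\lambda N/5\to\infty$, whereas
$V_1/N\le2\kappa/N\le3$.

\smallskip\noindent\emph{The increasing concave order.}
Lemma~\ref{lem:hard} covers $y\le1$. By \eqref{eq:Pi},
\[
 \Pi(y)\le\frac{S_1(Ny)}N+\frac y2\langle w\rangle+\frac1N .
\]
For $y\ge1$, \eqref{eq:S-bulk} and $S_1(0)=\lambda n$ give
$S_1(Ny)\le\lambda n-\lambda N/10\le0.95\,\lambda N$. The middle term is at most
$C/(\ell\sqrt K)$ for $1\le y\le y(-K)$, by \eqref{eq:wK}. It is at most
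$C\e^{-K}/\ell$ for $y\ge y(K)$, by \eqref{eq:decay}. Since
$\lambda\ell\ge\varepsilon$ and $N\lambda\to\infty$, we obtain $\Pi<\lambda$ on
both ranges when $K$ is large.
\end{proof}

\section{The three transitions}\label{sec:transition}

\subsection{Expansions in the edge window}
The leading term of $\Pi$ at the edge is a square. The concave order is decided
at its maximum. The convex order is decided at its zeros, where the next term is
needed.

\begin{lemma}[Edge expansions]\label{lem:expansion}
Fix $K$ and $T$. Uniformly for $|\zeta|\le K$ and $0\le\lambda\le TN^{1/3}$, at
$y=y(\zeta)$,
\begin{align}
 D&=\frac{\lambda\ell}{2n}A-\frac13\Ai\Ai'+o(1),\label{eq:edge-D}\\
 \frac{n^2}\ell\,\Pi&=\Bigl(\frac23+o(1)\Bigr)\Bigl(\frac{nf}\ell\Bigr)^2
 +\frac{2\lambda n}\ell\bigl(B+o(1)\bigr)-\frac A2+\frac{(\Ai')^2}{10}+o(1).
 \label{eq:edge-Pi}
\end{align}
\end{lemma}

\begin{proof}
Put $\sigma=t-n\in[-\frac12,\frac12]$. The point $ty$ has edge coordinate
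\[
 \zeta_t=\zeta+\ell\log(t/n)=\zeta+\sigma\ell/n+O(\ell/n^2).
\]
Moreover $y\to4$, and the weight $N(N+1)/t^2$ tends to $1$ uniformly. In
\eqref{eq:D} we have $w\to0$ and $\dot w\to2\Ai\Ai'$, while the average of
$-\frac12+y\omega$ tends to $-\frac16$. With \eqref{eq:edge-sources}, this proves
\eqref{eq:edge-D}.

Now multiply \eqref{eq:Pi} by $n^2/\ell$. By \eqref{eq:edge-sources}, the terms
with $S_1$, $V$ and $V_1$ contribute $(2\lambda n/\ell)(B+o(1))$, $A/2+o(1)$ and
$-A+o(1)$. In the remaining term, $y(\frac12-y\omega)\to8\sigma^2$ uniformly. With
$r=nf(\zeta)/\ell$, Taylor's formula gives
\[
 \frac{n^2}\ell\,w(ty)=\Bigl(\frac n\ell f(\zeta_t)\Bigr)^2
 =\bigl(r+\sigma\Ai'(\zeta)+o(1)\bigr)^2 .
\]
The integrals of $8\sigma^2$, $8\sigma^3$ and $8\sigma^4$ over
$[-\frac12,\frac12]$ are $2/3$, $0$ and $1/10$. So this term contributes
$\frac23r^2+\frac1{10}(\Ai')^2+o(1+r^2)$.
\end{proof}

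\subsection{Shape monotonicity in the window}
The expansions locate the transitions, but they do not exclude repeated
crossings near a critical value. For that we differentiate in $\lambda$, keeping
the edge coordinate fixed.

\begin{lemma}[Single crossing]\label{lem:single}
Fix $K$ and $T$, and let $\nu:=f(0)>0$. For all large $N$ and all $|\zeta|\le K$,
the quantities
\[
 \nu^{-2}D(y(\zeta)),\qquad\nu^{-2}\Pi(y(\zeta)),\qquad\lambda-\Pi(y(\zeta))
\]
are strictly increasing functions of $\lambda\in[0,TN^{1/3}]$.
\end{lemma}

\begin{proof}
Write $\partial$ for the derivative in $\lambda$ at fixed edge coordinate.

\smallskip\noindent\emph{The normalized solution.}
The logarithmic derivatives of $a$, $x_+$ and $\ell$ are $O(1/N)$. By
\eqref{eq:q}, $|\partial q|\le C\e^{|\zeta|/4}/N$. Let $\hat f=f/\nu$. The
function $\hat f\,\partial\hat f'-\hat f'\partial\hat f$ vanishes at $+\infty$ and
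has derivative $(\partial q)\hat f^2$. Hence, by \eqref{eq:decay},
\[
 \partial\bigl(\hat f'/\hat f\bigr)
 =-\hat f^{-2}\int_\zeta^\infty(\partial q)\hat f^2
 =O\bigl(\e^{\zeta/4}/N\bigr),\qquad\zeta\ge0 .
\]
Since $\hat f(0)=1$, we get $\partial\hat f=O(\e^{-\zeta/2}/N)$ on $[0,\infty)$.
Gronwall's inequality, started at $0$, gives
$|\partial\hat f|+|\partial\hat f'|=O(1/N)$ on compact sets.

\smallskip\noindent\emph{The first two quantities.}
Insert \eqref{eq:edge-integrals} into \eqref{eq:D} and \eqref{eq:Pi}, and
separate the sources:
\[
 \nu^{-2}D=\lambda U+R,\qquad\nu^{-2}\Pi=\lambda U_1+R_1 .
\]
By \eqref{eq:edge-sources}, $U\asymp N^{-1/3}$ and $U_1\asymp N^{-1}$. Each term
of $R$ is $O(1)$, and each term of $R_1$ is $O(1/\ell)$. The shape enters these
terms through $\hat f$, $x_+$, $\ell$, $y$, $\zeta_t$ and $u-\lambda$. By the
preceding bounds, and because $\partial\zeta_t=O(\ell/N^2)$, differentiating any
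of these gains a factor $O(1/N)$. The differentiated integrals are dominated by
\eqref{eq:decay}. Thus
\begin{align*}
 \partial(\nu^{-2}D)&=U\bigl(1+O(\lambda/N)\bigr)+O(N^{-1})\asymp N^{-1/3},\\
 \partial(\nu^{-2}\Pi)&=U_1\bigl(1+O(\lambda/N)\bigr)+O(N^{-1}\ell^{-1})
 \asymp N^{-1},
\end{align*}
and both derivatives are positive.

\smallskip\noindent\emph{The third quantity.}
In terms of the zeros $z_j$ of $L_N^{(\lambda)}$,
\[
 \nu^2=\frac{\ell\,x_+^\lambda\e^{-x_+}\prod_j(x_+-z_j)^2}
 {N!\,\Gamma(N+\lambda+1)} .
\]
The $z_j$ are the eigenvalues of a Jacobi matrix whose $\lambda$-derivative has
norm at most $2$, so $|\partial z_j|\le2$. The inequality $\dot\phi(x_+)<0$ gives
$\sum_j(x_+-z_j)^{-1}<1/2$. Finally, $\partial x_+$ and
$\log x_+-\partial\log\Gamma(N+\lambda+1)$ are bounded. Hence
$\partial\log\nu=O(1)$. Since $\Pi=O(N^{-2/3})$ in the window, we obtain
$\partial\Pi=o(1)$, and so $\partial(\lambda-\Pi)>0$.
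\end{proof}

\subsection{The critical shapes}

\begin{theorem}[Critical shapes for the three orders]\label{thm:main}
There is $N_0$ with the following property. For every $N\ge N_0$ and
$\bullet\in\{\st,\icx,\icv\}$, there is $\lambda_N^\bullet>0$ such that, for all
real $\lambda\ge0$,
\[
 \mu_{N+1,\lambda}\le_\bullet\mu_{N,\lambda}
 \quad\Longleftrightarrow\quad\lambda\ge\lambda_N^\bullet .
\]
As $N\to\infty$, with the constants in \eqref{eq:constants},
\[
 \lambda_N^{\st}\sim\tau_{\st}N^{1/3},\qquad
 \lambda_N^{\icx}\sim\tau_{\icx}N^{-1/3},\qquad
 \lambda_N^{\icv}\sim\tau_{\icv}N^{-2/3}.
\]
\end{theorem}

\begin{proof}
The ratio $\Ai\Ai'/A$ tends to zero at $-\infty$, is negative on $[0,\infty)$,
and takes positive values. So its maximum is attained and positive, as is that
of $\Ai^2$. Choose $T>\tau_{\st}$ for which Proposition~\ref{prop:large} holds.
Then choose $K$ as in Proposition~\ref{prop:local} with
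$\varepsilon=\tau_\bullet/2$, so large that $(-K,K)$ contains $\zeta_1$ and
points where both maxima are attained.

Let $\mathcal E_N$ be the set of $\lambda\in[0,TN^{1/3}]$ for which the relevant
inequality in \eqref{eq:criteria} holds at all $y(\zeta)$ with $|\zeta|\le K$.
Consider a sequence with $\lambda\le TN^{1/3}$ and
$\lambda N^{-\gamma_\bullet}\to\tau\in(0,\infty)$. We claim that eventually
$\lambda\in\mathcal E_N$ if $\tau>\tau_\bullet$, and eventually
$\lambda\notin\mathcal E_N$ if $\tau<\tau_\bullet$.

\smallskip\noindent\emph{The usual order.}
By \eqref{eq:edge-D}, $D\to2^{-1/3}\tau A-\frac13\Ai\Ai'$ uniformly on the
window. The limit is positive everywhere if $\tau>\tau_{\st}$, and negative
somewhere in the window if $\tau<\tau_{\st}$.

\smallskip\noindent\emph{The increasing concave order.}
By \eqref{eq:edge-Pi}, $\ell(\lambda-\Pi)\to2^{2/3}\tau-\frac23\Ai^2$ uniformly on
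the window. This gives the claim with the constant $\tau_{\icv}$.

\smallskip\noindent\emph{The increasing convex order.}
Now $2\lambda n/\ell\to2^{1/3}\tau$. At a zero $\zeta_0$ of $\Ai$ we have
$A=(\Ai')^2$ and $B=\frac23|\zeta_0|(\Ai')^2$. As $\zeta\to\zeta_0$, the terms of
\eqref{eq:edge-Pi} after the first therefore tend to
\begin{equation}\label{eq:at-zero}
 \Ai'(\zeta_0)^2\Bigl(\frac23\,2^{1/3}\tau|\zeta_0|-\frac25\Bigr).
\end{equation}
If $\tau<\tau_{\icx}$, this is negative for $\zeta_0=\zeta_1$. By
Lemma~\ref{lem:airy}, $f$ has a zero tending to $\zeta_1$, and $\Pi<0$ at that
zero.

If $\tau>\tau_{\icx}$, take any convergent sequence of points in the window. When
its limit is not a zero of $\Ai$, the first term of \eqref{eq:edge-Pi} tends to
$+\infty$ and the others are bounded. When the limit is a zero, the first term
is nonnegative and \eqref{eq:at-zero} is positive. By compactness, $\Pi>0$ on the
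window for large $N$.

\smallskip\noindent\emph{From the window to the half-line.}
By the claim, Lemma~\ref{lem:single} and continuity in $\lambda$, for large $N$
the set $\mathcal E_N$ is an interval $[\lambda_N^\bullet,TN^{1/3}]$ with
$\lambda_N^\bullet\sim\tau_\bullet N^{\gamma_\bullet}$. The order fails for
$\lambda<\lambda_N^\bullet$ by \eqref{eq:criteria}. It holds on $\mathcal E_N$ by
Proposition~\ref{prop:local}. For $\lambda\ge TN^{1/3}$,
Proposition~\ref{prop:large} gives the usual order, which implies the other two.
\end{proof}

\section{Fixed shape}\label{sec:fixed}

\subsection{Eventual ordering}

\begin{corollary}[Fixed positive shape]
Fix $\lambda>0$. For all sufficiently large $N$, we have
$\Gamma_{N,\lambda}(g)\ge0$ for every nondecreasing integrable $g$ that is convex
or concave. For the same $N$, the distribution functions of $\mu_{N,\lambda}$ and
$\mu_{N+1,\lambda}$ cross.
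\end{corollary}

\begin{proof}
Eventually $\max(\lambda_N^{\icx},\lambda_N^{\icv})<\lambda<\lambda_N^{\st}$. Then
$D$ takes negative values, while its integral $\lambda$ is positive.
\end{proof}

For large Gaussian matrices, one extra column is thus enough for the convex and
concave comparisons. The usual order needs about $0.16\,N^{1/3}$ extra columns.

\subsection{The threshold in the bulk}
Formula \eqref{eq:D} also shows where in the bulk the crossings occur.

\begin{proposition}[Bulk threshold]\label{prop:bulk}
Fix $\lambda\ge0$ and a compact interval $\mathcal I\subset(0,4)$ of positive
length. Write $y=4\cos^2\theta$ with $0<\theta<\pi/2$, and let $\Lambda$ be given
by \eqref{eq:Lambda}. Then
\[
 \lim_{N\to\infty}\ \min_{y\in\mathcal I}D(y)
 =\min_{y\in\mathcal I}\frac\theta\pi\bigl(\lambda-\Lambda(\theta)\bigr).
\]
\end{proposition}

\begin{proof}
All limits below are uniform on $\mathcal I$. Lemma~\ref{lem:envelope} gives
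$\langle S\rangle\to\lambda\theta/\pi$, $w\to0$ and $H\to1/\pi$. Put
$\beta=\sin2\theta$. The function $\Psi(\sigma)=\sqrt n\,\phi(ny\e^{\sigma/n})$
solves $\Psi''+n^{-2}P\Psi=0$, and $n^{-2}P\to\beta^2$ for bounded $\sigma$. So,
for some phase $\chi=\chi_N(y)$,
\[
 \dot w\bigl(ny\e^{\sigma/n}\bigr)=2\Psi\Psi'
 =\frac1\pi\cos(\chi+2\beta\sigma)+o(1).
\]
The weight $\omega(n+\sigma)=\frac18-\frac12\sigma^2$ is even, and
\[
 \int_{-1/2}^{1/2}\Bigl(y\omega(n+\sigma)-\frac12\Bigr)\cos(2\beta\sigma)\dd\sigma
 =y\,\frac{\sin\beta-\beta\cos\beta}{4\beta^3}-\frac{\sin\beta}{2\beta}
 =-\theta\Lambda(\theta).
\]
By \eqref{eq:D}, $D(y)=\lambda\theta/\pi-\theta\Lambda(\theta)\dot w(ny)+o(1)$.
Here $\Lambda>0$ and $\dot w(ny)\le1/\pi+o(1)$. The value $1/\pi+o(1)$ is attained
in $\mathcal I$ within distance $O(1/N)$ of each of its points, which proves the
assertion.
\end{proof}

\section{Conclusion}

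The difference between consecutive mean distribution functions of the LUE splits
exactly into a nonnegative shape source and an oscillatory source. For a fixed
power, a shape of order $1/N$ already gives a nonnegative decrement. Whole
classes of monotone test functions also detect the oscillation at the soft edge,
where the shape source is small. They require shapes of order $N^{-2/3}$,
$N^{-1/3}$ and $N^{1/3}$.

We have proved that each transition is unique for all sufficiently large $N$.
Whether uniqueness holds for every $N\ge1$, as it does for the powers in
\cite{Hutnik}, remains open. The orthogonal and symplectic ensembles would need
a replacement for the energy identity \eqref{eq:energy}.

\end{document}
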